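# Minimax Optimal Quantile Distributional Reinforcement Learning via Random Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $m$-atom quantile Bellman fixed point, uniformly over tabular Markov decision processes with rewards in $[0,1]$. Existing root-$n$ bounds require reward densities and have unspecified instance-dependent constants. Let $H=(1-\gamma)^{-1}$, and suppose that $n$ observations per state–action pair are available. For the usual midpoint levels, we show that the minimax $W_1$ risk stays above $c\min\{H,H^2/m\}$ for every $n$. Drawing the levels once at random removes this obstruction. With independent uniform levels, the plug-in estimator has expected error at most $\sqrt{H^3(7+H/m)/n}+2H^3/n$ at every state, without any regularity assumption. Thus $m\ge H$ atoms give the sample complexity $H^3/\varepsilon^2$ of value estimation. For $n\ge m^2H^4$, we determine the minimax risk in every $W_p$, $1\le p\le\infty$, up to universal constants. The rate $H^{3/2}/\sqrt n$ also holds for a small random jitter of the midpoints, whereas a common random shift of the grid does not attain it. The analysis rests on an exact solution: with independent uniform levels, the nonlinear quantile fixed point has the same law as the solution of a random linear system.

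## 1 Introduction

Policy evaluation asks how well a decision rule performs in an uncertain environment. The classical answer is the expected discounted return. In medicine or finance this is seldom enough, since policies with equal means can carry very different risks.

Distributional reinforcement learning [4] estimates the whole law of the return, usually through a categorical or a quantile representation. For the categorical representation, $\widetilde O(H^3/\varepsilon^2)$ samples per state give $W_1$ accuracy $\varepsilon$ [17]. This matches the cost of estimating the mean [2] and needs no regularity of the model. The quantile representation [10] underlies many practical algorithms, but no comparable guarantee is known for the fixed point that these algorithms compute.

Cheng and Zhang [8] recently proved that this fixed point can be estimated at rate $n^{-1/2}$, uniformly in the number $m$ of atoms. They assume continuous reward densities that are positive on $(0,1)$, a condition at the endpoints, and a non-coincidence condition on the fixed point. Deterministic rewards are therefore excluded. Their constants depend on the instance in an unspecified way, and their notion of optimality is local and asymptotic. This leaves the basic question open. Can the quantile fixed point be estimated uniformly over all models, and how does the cost depend on the horizon and the resolution?

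The difficulty is that a quantile is a discontinuous function of a distribution. The projected Bellman operator contracts in $W_\infty$, but without densities the sampling error need not be small in that metric. It is small in $W_1$, where the operator does not contract. For a single distribution, averaging over a uniform quantile level resolves the problem. In a Bellman equation, however, each atom feeds back into the distribution of which it is a quantile. We show that this feedback can be handled exactly.

### 1.1 Our Contributions

We keep the estimator of [8] and vary only the quantile levels. The levels are drawn once, independently of the data, and define both the estimator and its target. The table gives the $W_1$ results for $m\ge H$ and large $n$. Section 3 states the precise ranges.

| Levels | Estimation risk | Approximation error |
|---|---|---|
| Midpoints | $\gtrsim H^2/m$ for every $n$ | $O(H^2/m)$ |
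| Randomly shifted grid | $\gtrsim H^2/(\sqrt n\log m)$ | $O(H^2/m)$ |
| Independent uniform | $\asymp H^{3/2}/\sqrt n$ | $O(H^2/\sqrt m)$ |
| Jittered midpoints, $m=\widetilde\Omega(H^4)$ | $\asymp H^{3/2}/\sqrt n$ | $\widetilde O(H^4/m)$ |

Our first contribution is an exact solution in law of the quantile Bellman equation with independent uniform levels (Theorem 3.2).

Our second contribution is a finite-sample bound for all models, with explicit constants, no logarithms and no dependence on the number of states (Theorem 3.3). Theorem 3.4 extends the optimal rate to jittered midpoints, which retain an approximation error of order $1/m$ up to logarithms.

Our third contribution is sharpness. Theorem 3.6 gives the minimax risk jointly in $n$, $m$, $H$ and $p$. Proposition 3.1 shows that neither the midpoints nor their simplest randomization attains it.

### 1.2 Related Work

**Distributional reinforcement learning.** Quantile dynamic programming is analyzed in [10, 16]. Cheng, Peng and Zhang [7] proved asymptotic normality and efficiency of its empirical fixed point. The closest work to ours is [8], whose rates were extended to a model-free algorithm in [6]. These three papers assume reward densities. Implicit quantile networks [9] also use uniform random levels, but redraw them at each update.

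**Sample complexity.** The unprojected return distribution can be estimated with $\widetilde O(H^3/\varepsilon^2)$ samples per state [5, 15, 17], improving on [19]. For the midpoint fixed point, the triangle inequality then leaves an extra error $H^2/m$, and this approximation error is sharp in general (see also [5]). That route requires $m$ to grow like $\sqrt{nH}$. Theorem 3.3 applies at each fixed $m$.

**Sources of the techniques.** Summing local variances along a trajectory is due to Azar, Munos and Kappen [2], and [17] adapts it to distribution functions. Fixing one coordinate of a discounted fixed point is a standard device [1, 14]. Theorem 3.2 is a real-valued, discounted analogue of the live-edge representation of the linear threshold model [13]. It is also akin to the outmap bijection for unique sink orientations [18]. Random rounding thresholds are classical in dithered quantization [12], and games with randomly assigned vertex owners are studied in [3].

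Section 2 sets up the problem and Section 3 states the results. Section 4 proves them, with five supporting arguments deferred to Appendix A. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

A Markov decision process (MDP) has finite state and action spaces $\mathcal S,\mathcal A$ and a discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. At $(s,a)$, the reward and successor have an arbitrary joint law $Q_{s,a}$ on $[0,1]\times\mathcal S$. For a fixed policy $\pi$, let $Q_s=\sum_a\pi(a\mid s)Q_{s,a}$. We write $Q_sf=\int f\,dQ_s$, and $P(\cdot\mid s)$ for the successor marginal.

The return from $s$ has law $\eta^\pi(s)$ on $[0,H]$. Its distribution function satisfies
$$F^\pi_s(y)=\int F^\pi_{s'}\big((y-r)/\gamma\big)\,Q_s(dr,ds').\tag{1}$$

### 2.2 Wasserstein Metrics

The distance $W_p$ is the $L^p(0,1)$ distance between quantile functions. For $p=1$ it equals the $L^1(\mathbb R)$ distance between distribution functions. Two laws with $m$ equally weighted atoms satisfy $W_p\le m^{1-1/p}W_1$.

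### 2.3 The Quantile Bellman Equation

Let $V=\mathcal S\times[m]$. For $\theta\in[0,H]^V$, define
$$\phi_s(\theta;y)=\tfrac1m\#\{i:\theta(s,i)\le y\},\qquad f_{\theta,y}(r,s')=\phi_{s'}\big(\theta;(y-r)/\gamma\big),\qquad F_s(\theta;y)=Q_sf_{\theta,y}.$$
Thus $F_s(\theta;\cdot)$ is the distribution function of the Bellman target at $s$. Given levels $\tau\in(0,1)^V$, the quantile Bellman equation requires $\theta(s,i)$ to be the $\tau_{s,i}$-quantile of this target. Equivalently, for all $y$,
$$\theta(s,i)\le y\iff\tau_{s,i}\le F_s(\theta;y).\tag{2}$$
Moving all atoms by at most $\varepsilon$ moves all target quantiles by at most $\gamma\varepsilon$. The equation is therefore the fixed-point equation of a $\gamma$-contraction in the maximum norm, and has a unique solution $\theta_\tau$. Write $\eta_\tau(s)=\frac1m\sum_i\delta_{\theta_\tau(s,i)}$.

### 2.4 Level Schemes

We consider four ways of choosing $\tau$. All variables $U,U_{s,i}$ below are independent and uniform on $(0,1)$.

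- *Midpoints:* $\tau_{s,i}=(i-\frac12)/m$.
- *Shifted grid:* $\tau_{s,i}=(i-U)/m$.
- *Independent levels:* $\tau_{s,i}=U_{s,i}$.
- *Jitter of width $L\in[m]$:* $\tau_{s,i}=\big(i-\frac12+L(U_{s,i}-\frac12)\big)/m$ modulo $1$.

The discrepancy of the levels at $s$ is $d_s=\sup_{0\le u\le1}|\frac1m\#\{i:\tau_{s,i}\le u\}-u|$. By (2), $|\phi_s(\theta_\tau;y)-F_s(\theta_\tau;y)|\le d_s$. Hence $e_s=W_1(\eta_\tau(s),\eta^\pi(s))$ satisfies $e_s\le Hd_s+\gamma\sum_{s'}P(s'\mid s)e_{s'}$, and
$$\max_s\mathbb E\,W_1(\eta_\tau(s),\eta^\pi(s))\le H^2\max_s\mathbb E\,d_s.\tag{3}$$
The two grids have $d_s\le1/m$. Independent levels have $\mathbb E d_s\le C/\sqrt m$ by the Dvoretzky–Kiefer–Wolfowitz inequality [11]. Jittered levels have $\mathbb E d_s\le C\sqrt{L\log(2m)}/m$ (Appendix A.3).

**Notation and constants.** The symbols $c,C,C_0$ and the constants implicit in $\asymp$ are positive and universal. We write $\mathbb E_\tau$ and $\mathbb P_\tau$ for integration over the levels alone.

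## 3 Main Results

### 3.1 The Estimator and the Minimax Risk

A generative model supplies independent samples $X_k^{(s,a)}\sim Q_{s,a}$ for $k\in[n]$ and all $(s,a)$. Let $\widehat Q_{s,a}$ be their empirical law. A hat on any other object means that it is computed from $\widehat Q$, with the same levels. The plug-in estimator is $\widehat\eta_\tau$.

For a given level scheme and discount factor, define
$$\mathfrak R_{n,m,p}=\sup_{\mathcal S,\mathcal A,\pi}\ \inf_{\widetilde\eta}\ \sup_Q\ \max_{s}\ \mathbb E\,W_p\big(\widetilde\eta(s),\eta_\tau(s)\big).$$
The estimator $\widetilde\eta$ sees the data and the levels, and the expectation is over both. The MDP is fixed before the levels are drawn. The error is measured at a given initial state. Moving the maximum inside the expectation costs at most a factor $|\mathcal S|$.

### 3.2 Grid Levels

**Proposition 3.1.** *Let $H\ge16$.*

*(a) For midpoints and all $n,m\ge1$,*
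$$\mathfrak R_{n,m,1}\ge2^{-8}\min\{H,H^2/m\}.$$
*If $m\le e^H$, this holds even among MDPs whose reward densities are continuous on $[0,1]$ and lie between two universal positive constants.*

*(b) For the shifted grid and $H\le m\le e^{H/10}$,*
$$\liminf_{n\to\infty}\sqrt n\,\mathfrak R_{n,m,1}\ge cH^2/\log m.$$

By (a), the midpoint fixed point has no uniformly consistent estimator. This is compatible with [8], where the constants depend on the instance. By (b), a common shift needs at least order $H^4/\varepsilon^2$ samples for small $\varepsilon$, up to logarithms.

### 3.3 Independent Uniform Levels

A *pointer* at $v=(s,i)$ is a pair $(R_v,w_v)$, where $w_v=(S',J)$, $(R_v,S')\sim Q_s$, and $J$ is independent and uniform on $[m]$.

**Theorem 3.2.** *Give each $v\in V$ an independent pointer. With independent levels, $\theta_\tau$ has the same law as the solution of the linear system*
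$$\vartheta(v)=R_v+\gamma\,\vartheta(w_v),\qquad v\in V.\tag{4}$$
*This remains true if any set of coordinates is held at fixed values in $[0,H]$ in both systems.*

Each atom is thus distributed as the return along a lineage of pointers. The lineage follows the true MDP until it first repeats a coordinate, and then cycles.

**Theorem 3.3.** *With independent levels, for every MDP, every state $s$ and all $n,m\ge1$,*
$$\mathbb E\,W_1\big(\widehat\eta_\tau(s),\eta_\tau(s)\big)\le\sqrt{\frac{H^3}{n}\Big(7+\frac Hm\Big)}+\frac{2H^3}{n}.$$

For $\varepsilon\le1$, accuracy $\varepsilon$ therefore needs $O(H^3(1+H/m)/\varepsilon^2)$ samples per state–action pair. Adding atoms lowers this cost until $m$ reaches the horizon.

### 3.4 Jittered Midpoints

Independent levels approximate $\eta^\pi$ less well than a grid. Much less randomness is enough when $m$ is large.

**Theorem 3.4.** *Suppose that $C_0H^4\log^3(3|\mathcal S|mn)\le L\le m$. With jitter of width $L$, for every MDP and every state $s$,*
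$$\mathbb E\,W_1\big(\widehat\eta_\tau(s),\eta_\tau(s)\big)\le C\bigg(\sqrt{\frac{H^3}{n}}+\frac{H^3}{n}\bigg).$$

For the smallest admissible $L$, each midpoint moves by $\widetilde O(H^4/m)$ modulo $1$. By (3), the approximation error is also $\widetilde O(H^4/m)$.

### 3.5 Sharpness of the Rates

**Proposition 3.5.** *Let $n\ge H\ge2$. Every scheme with $\max_s\mathbb E d_s\le1/(32H)$ has minimax $W_1$ risk at least $c\sqrt{H^3/n}$, already over two-state MDPs.*

For $n\ge H^3$, it follows that Theorem 3.4 is optimal, and that Theorem 3.3 is optimal when $m\ge CH^2$. The last theorem covers every resolution and every Wasserstein order.

**Theorem 3.6.** *With independent levels, for all $H\ge2$, $m\ge1$, $1\le p\le\infty$ and $n\ge m^2H^4$,*
$$\mathfrak R_{n,m,p}\asymp m^{1-1/p}\sqrt{\frac{H^3}{n}\Big(1+\frac Hm\Big)}.$$
*The plug-in estimator attains this rate.*

For $m\le H$ the rate is $m^{1/2-1/p}H^2/\sqrt n$. The resolution exponent found in [8] for $p>2$ thus reappears here for every $p$. For $m\ge H$ the rate is $m^{1-1/p}H^{3/2}/\sqrt n$. Without assumptions on the model, $p=1$ is the only order with a root-$n$ constant bounded in $m$.

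## 4 Proof Outlines

### 4.1 Analysis under Independent Levels

We first remove the feedback of one coordinate on itself.

**Lemma 4.1.** *Let $\Psi$ be a $\gamma$-contraction of $[0,H]^V$ in the maximum norm, with fixed point $\theta$. Fix $v\in V$. For $y\in[0,H]$, let $\theta^y$ be the fixed point obtained after replacing $\Psi_v$ by the constant $y$. Then $\theta=\theta^{\theta(v)}$, and*
$$\theta(v)\le y\iff\Psi_v(\theta^y)\le y.$$

*Proof.* The first claim follows from uniqueness. Since $\|\theta^y-\theta^z\|\le\max\{|y-z|,\gamma\|\theta^y-\theta^z\|\}$, the map $y\mapsto\theta^y$ is $1$-Lipschitz. Hence $y-\Psi_v(\theta^y)$ is strictly increasing in $y$. It vanishes at $y=\theta(v)$. ∎

**Proof of Theorem 3.2.** Consider systems in which each free coordinate obeys either its quantile equation or its equation in (4). Fix a free $v=(s,i)$ and condition on the levels and pointers of all other coordinates. The family $(\theta^y)_y$ is then deterministic and does not depend on the equation used at $v$.

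By Lemma 4.1, the probability that $\theta(v)\le y$ is $\mathbb P(\tau_v\le F_s(\theta^y;y))$ under the quantile equation. Under the pointer equation it is $\mathbb P(R_v+\gamma\theta^y(w_v)\le y)$. Both equal $F_s(\theta^y;y)$. Since $\theta=\theta^{\theta(v)}$, the whole solution has the same law in the two cases. Replacing the equations one at a time proves the theorem. ∎

A *pinning* $\mathcal P$ holds some coordinates at given values in $[0,H]$. Let $\theta^{\mathcal P}$ and $\widehat\theta^{\mathcal P}$ solve the true and empirical quantile equations at the remaining coordinates. Define
$$\Gamma(\mathcal P,s,y)=\mathbb E_\tau\big|\phi_s(\theta^{\mathcal P};y)-\phi_s(\widehat\theta^{\mathcal P};y)\big|.$$
This vanishes unless $y\in[0,H)$. Say that $v$ *disagrees at $y$* if exactly one of $\theta^{\mathcal P}(v)$ and $\widehat\theta^{\mathcal P}(v)$ is at most $y$. Pinned coordinates never disagree, and
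$$\Gamma(\mathcal P,s,y)\le\frac1m\sum_i\mathbb P_\tau\big((s,i)\text{ disagrees at }y\big).\tag{5}$$

**Lemma 4.2.** *Let $v=(s,i)$ be unpinned and $y\in[0,H)$. Suppose that $\tau_v$ is independent of the other levels and has density at most $\lambda$. Let $\mathcal P'$ extend $\mathcal P$ by pinning $v$ at $y$. Then*
$$\mathbb P_\tau(v\text{ disagrees at }y)\le\lambda\Big\{\mathbb E_\tau\big|(\widehat Q_s-Q_s)f_{\theta^{\mathcal P'},y}\big|+\int\Gamma\big(\mathcal P',s',\tfrac{y-r}\gamma\big)\widehat Q_s(dr,ds')\Big\}.$$

*Proof.* Apply Lemma 4.1 to both systems. Disagreement requires $\tau_v$ to lie between $F_s(\theta^{\mathcal P'};y)$ and $\widehat F_s(\widehat\theta^{\mathcal P'};y)$. Neither number depends on $\tau_v$, so the probability is at most $\lambda$ times their expected distance. Now insert $\widehat F_s(\theta^{\mathcal P'};y)$ and use the triangle inequality. ∎

We iterate this bound along a random walk. Start with $S_0=s$ and $Y_0$ uniform on $[0,H)$. At time $t$, draw a label $I_t\in[m]$ from a law that may depend on $(S_t,Y_t)$, but not on the data or levels. Then draw $(R_t,S_{t+1})$ and set $Y_{t+1}=(Y_t-R_t)/\gamma$. The transition has law $Q_{S_t}$ under $\mathbb E$ and law $\widehat Q_{S_t}$ under $\widehat{\mathbb E}$. The walk is independent of the levels. Both expectations also integrate over the data and levels.

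Let $T$ be the first time that $Y_t\notin[0,H)$. The threshold never returns to this interval. Since $Y_0=\sum_{j<t}\gamma^jR_j+\gamma^tY_t$, we have, given the data, states and rewards,
$$\mathbb P(T>t)=\gamma^t,\qquad Y_t\text{ is uniform on }[0,H)\text{ given }T>t.\tag{6}$$

Write $v_t=(S_t,I_t)$, and let $h_t$ be the history up to $(S_t,Y_t)$, excluding $I_t$. Let $\mathcal P_t$ pin $v_j$ at $Y_j$ for $j<\min\{t,T\}$. A repeated coordinate keeps its first value. Then
$$\mathbb E\,W_1(\widehat\eta_\tau(s),\eta_\tau(s))=H\,\widehat{\mathbb E}\,\Gamma(\mathcal P_0,s,Y_0).\tag{7}$$

Under $\widehat{\mathbb E}$ the pinning depends on the data. The next lemma, proved in Appendix A.1, controls this dependence.

**Lemma 4.3.** *Let $w\ge1$ with $w\gamma<1$. Let $D_t$ and $a_t$ be nonnegative functions of the data and $h_t$, with $D_t\le b\,\mathbf 1\{t<T\}$. Let $f_{t,1},\dots,f_{t,j}$ be $[0,1]$-valued functions of $(r,s')$ that are determined by $(\tau,h_t,I_t)$ and vanish when $t\ge T$. Suppose that*
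$$D_t\le a_t+w\,\widehat{\mathbb E}\Big[\sum_{l=1}^j\big|(\widehat Q_{S_t}-Q_{S_t})f_{t,l}\big|+D_{t+1}\ \Big|\ \mathrm{data},h_t\Big]\tag{8}$$
*for all $t$. Then*
$$\widehat{\mathbb E}D_0\le\sum_{t\ge0}w^{t+1}\bigg\{\widehat{\mathbb E}a_t+\sum_{l=1}^j\sqrt{\frac{\gamma^t\,\mathbb E\operatorname{Var}_{Q_{S_t}}(f_{t,l})}{n}}+\frac{(b+j)t\gamma^t}{n}\bigg\}.$$

For independent levels, take the labels to be uniform. Let $\zeta$ be the first time that $v_t$ repeats an earlier coordinate, and set
$$\sigma=\min\{T,\zeta\},\qquad f_t=\mathbf 1\{t<\sigma\}\,f_{\theta^{\mathcal P_{t+1}},Y_t}.$$
Bounding each variance by a constant would give only the rate $H^2/\sqrt n$. The following estimate, proved in Appendix A.2, uses Theorem 3.2 to do better.

**Lemma 4.4.** *With independent levels, $\sum_{t\ge0}\mathbb E\operatorname{Var}_{Q_{S_t}}(f_t)\le7+H/m$.*

**Proof of Theorem 3.3.** Put $D_t=\mathbf 1\{t\le\sigma\}\Gamma(\mathcal P_t,S_t,Y_t)$. The event $\{t\le\sigma\}$ is determined by $h_t$. By (5) and Lemma 4.2 with $\lambda=1$, inequality (8) holds with $a_t=0$ and $w=b=j=1$. Lemmas 4.3 and 4.4 and the Cauchy–Schwarz inequality give
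$$\widehat{\mathbb E}D_0\le\sqrt{H(7+H/m)/n}+2H^2/n,$$
because $\sum_t\gamma^t=H$ and $\sum_tt\gamma^t\le H^2$. Now apply (7). ∎

### 4.2 Analysis under Jittered Midpoints

A jittered level has density $m/L$ on an arc of length $L/m$, so Lemma 4.2 loses a factor $m/L$ at each step. We recover this factor by showing that only about $L$ labels can disagree.

We may assume $n\ge H$, since the error is at most $H$. Set
$$\ell=\log(3|\mathcal S|mn),\qquad k=\lceil2H\ell\rceil,\qquad\beta=\frac{k(1+\sqrt{L\ell}+k)}{m},\qquad w=1+\frac1{4H}.$$
For $C_0$ large enough, the assumption on $L$ gives $4\beta m+1\le L/(4H)$, and hence $\beta\le1/(16H)$. Also $\gamma^k\le(w\gamma)^k\le1/n$ and $w^2\gamma\le e^{-1/(2H)}$.

Let $\psi_s(y)$ be the probability that the true walk started at $(s,y)$ has $Y_k\in[0,H)$. By (6), both $\psi_s$ and $\widehat\psi_s$ have average $\gamma^k$ over $[0,H)$. The next lemma is proved in Appendix A.3.

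**Lemma 4.5.** *There is an event $\mathcal G$, determined by the levels, with $\mathbb P(\mathcal G^c)\le1/n$, on which the following holds. For every pinning $\mathcal P$ of at most $k$ coordinates and all $s,y$, both $\phi_s(\theta^{\mathcal P};y)$ and $F_s(\theta^{\mathcal P};y)$ lie within $\beta+\psi_s(y)$ of $F_s^\pi(y)$. The same holds in the empirical model.*

**Proof of Theorem 3.4.** Let $J(s,y)$ be the set of labels whose arcs meet $[F^\pi_s(y)-2\beta,F^\pi_s(y)+2\beta]$ modulo $1$. Then $|J(s,y)|\le L+4\beta m+1\le wL$. Draw $I_t$ uniformly from $J(S_t,Y_t)$. This choice does not depend on the data.

For $t<\min\{k,T\}$, put
$$f_t=f_{\theta^{\mathcal P_{t+1}},Y_t},\qquad g_t(r,s')=F^\pi_{s'}\big((Y_t-r)/\gamma\big),$$
and set both to zero otherwise. Write $\Gamma_t=\Gamma(\mathcal P_t,S_t,Y_t)$ and
$$e_t=|F^\pi_{S_t}(Y_t)-\widehat F^\pi_{S_t}(Y_t)|,\qquad\rho_t=\psi_{S_t}(Y_t)+\widehat\psi_{S_t}(Y_t).$$
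Fix $t<\min\{k,T\}$ and consider two cases.

- If $e_t+\rho_t>\beta$, Lemma 4.5 gives $\Gamma_t\le2\beta+e_t+\rho_t+1/n\le3e_t+3\rho_t+1/n$.
- If $e_t+\rho_t\le\beta$, then on $\mathcal G$ both target distribution functions at $Y_t$ lie within $2\beta$ of $F^\pi_{S_t}(Y_t)$. By (2), only labels in $J(S_t,Y_t)$ can disagree on $\mathcal G$. Lemma 4.2 with $\lambda=m/L$ gives
$$\Gamma_t\le1/n+w\,\widehat{\mathbb E}\big[|(\widehat Q_{S_t}-Q_{S_t})f_t|+\Gamma_{t+1}\mid\mathrm{data},h_t\big].$$

In either case, (1) gives $e_t\le\widehat{\mathbb E}[\,|(\widehat Q_{S_t}-Q_{S_t})g_t|+e_{t+1}\mid\mathrm{data},h_t]$.

Let $D_t=\mathbf 1\{t\le k\}\max\{\Gamma_t,3e_t\}$. Then (8) holds with $b=3$, the four functions $f_t,g_t,g_t,g_t$, and
$$a_t=\mathbf 1\{t<T\}\big(3\rho_t+1/n+3\cdot\mathbf 1\{t=k\}\big).$$
By (6), $\sum_tw^{t+1}\widehat{\mathbb E}a_t\le CH/n$.

It remains to bound the variances. Under the true walk, $F^\pi_{S_t}(Y_t)$ is a martingale in $[0,1]$, so $\sum_t\mathbb E\operatorname{Var}(g_t)\le1$. Lemma 4.5 and (6) give $\mathbb E\,Q_{S_t}(f_t-g_t)^2\le\gamma^t(2\beta^2+3/n)$. Therefore
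$$\sum_t\mathbb E\operatorname{Var}(f_t)\le2+2H(2\beta^2+3/n)\le C.$$
Lemma 4.3 and the Cauchy–Schwarz inequality yield $\widehat{\mathbb E}D_0\le C(\sqrt{H/n}+H^2/n)$. Now apply (7). ∎

### 4.3 Analysis of the Lower Bounds

We use two standard facts. First, suppose that the data laws of two MDPs are within total variation distance $\alpha$. Given $\tau$, the two risks of any estimator then sum to at least $1-\alpha$ times the distance between the targets. This is Le Cam's inequality. Second, by Pinsker's inequality, samples of size $n$ from Bernoulli laws with parameters $q,q'$ satisfy
$$\mathrm{TV}^2\le\frac{n(q-q')^2}{2q'(1-q')}.\tag{9}$$
All MDPs below have one action.

**Proof of Proposition 3.5.** Let $s$ give reward $1$. With probability $q$ it moves to an absorbing state with reward $0$, and otherwise it stays. Its value is $H/(1+\gamma qH)$, which changes by at least $H/8$ between $q=1/(2H)$ and $q=1/H$. By (3), the two corresponding targets are at expected $W_1$ distance at least $H/16$.

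Divide $[1/(2H),1/H]$ into $N=\lceil\sqrt{n/H}\rceil$ equal intervals. The endpoints of one of them give targets at expected distance at least $H/(16N)$. By (9), their data laws have $\mathrm{TV}^2\le1/2$. Le Cam's inequality finishes the proof. ∎

The remaining constructions have two absorbing states $\bot$ and $\top$ and are otherwise acyclic. The reward is $1$ at $\top$ and $0$ elsewhere, and absorption takes at most $H/2+1$ steps. Each atom is then either *low*, meaning zero, or *high*, meaning at least $H/4$. By (2), the number $N_s$ of low atoms satisfies $N_\bot=m$, $N_\top=0$ and
$$N_s=\#\{i:\tau_{s,i}\le Z_s\},\qquad Z_s=\frac1m\sum_{s'}P(s'\mid s)N_{s'}.\tag{10}$$
Two targets whose counts differ by $j\ge1$ are at $W_p$ distance at least $(H/4)(j/m)^{1/p}$.

**Proof of Proposition 3.1(a).** Here $N_s=\lfloor mZ_s+\frac12\rfloor$. Let $d=\min\{\lceil m/2\rceil,\lfloor H/16\rfloor\}$ and $x_0=\bot$. For $1\le j\le d$, add two states:

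- $y_j$ moves to $\top$ with probability $1/m$, and to $x_{j-1}$ otherwise;
- $x_j$ moves to $x_{j-1}$ with probability $\frac12+\epsilon$, and to $y_j$ otherwise.

If $N_{x_{j-1}}=N>m/2$, then $N_{y_j}=N-1$ and $N_{x_j}=\lfloor N+\epsilon\rfloor$. Hence $N_{x_d}=m$ for small $\epsilon>0$, and $N_{x_d}=m-d$ for small $\epsilon<0$. The two data laws merge as $\epsilon\to0$. The minimax risk is therefore at least $Hd/(8m)$, which gives the claim. Appendix A.5 treats rewards with densities. ∎

**Proof of Proposition 3.1(b).** Here $N_s=\lfloor mZ_s+U\rfloor$. Let $d=\lfloor H/(10\log m)\rfloor$, choose $u_1,\dots,u_d\in(\frac14,1)$, and put $c_j=\#\{l\le j:u_l\le U\}$. We build states $A_j,B_j$ whose counts equal $a_j+c_j$ and $b_j+c_j$ whenever $U\ge\frac14$. The integers $a_j,b_j$ will not depend on $U$ or the $u_l$, and will satisfy $a_j-b_j\ge m-6j\ge m/2$.

Start from $A_0=\bot$ and $B_0=\top$. In round $j$, let $g=a_{j-1}-b_{j-1}$. Add a state that moves to $A_{j-1}$ with probability
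$$q_j=(\lfloor g/2\rfloor+1-u_j)/g\in[\tfrac13,\tfrac23],$$
and to $B_{j-1}$ otherwise. Its count is $b_{j-1}+\lfloor g/2\rfloor+c_j$.

Next, suppose that a state has count $x+c_j$ with $e=a_{j-1}-x\ge4$. Add a state that moves to $A_{j-1}$ with probability $\alpha=\lfloor e/4\rfloor/e$, and to the given state otherwise. Since $\alpha\le U$, its count is
$$\lfloor x+c_j+\alpha e-\alpha(c_j-c_{j-1})+U\rfloor=x+\lfloor e/4\rfloor+c_j.$$
This step multiplies $e-3$ by at most $3/4$. After at most $\lceil4\log m\rceil$ steps we reach $e\le3$, and we call the last state $A_j$. Build $B_j$ in the same way, moving towards $B_{j-1}$. The total depth is at most $5d\log m\le H/2$.

Finally, let $u_j=u_j^0\pm\epsilon$, with independent uniform signs, distinct centers $u_j^0\in(\frac14,1)$, and $\epsilon=m/(20\sqrt n)$. For large $n$ the intervals $(u_j^0-\epsilon,u_j^0+\epsilon)$ are disjoint and lie in $(\frac14,1)$. If $U$ is in the $j$th interval, flipping the $j$th sign changes $N_{A_d}$ by one. By (9), it changes the data law by at most $1/2$ in total variation. The Bayes risk at $A_d$ is therefore at least $2\epsilon d\cdot H/(16m)=dH/(160\sqrt n)$. ∎

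**Proof of Theorem 3.6.** The upper bound follows from Theorem 3.3 and $W_p\le m^{1-1/p}W_1$.

For the lower bound, build a binary tree whose root $o$ has label $\mu_o=\frac12$. A node with label $\mu$ is a leaf if it has depth $d=\lfloor H/2\rfloor$ or if $|\mu-\frac12|\ge\frac14$. Otherwise it has two children, with labels $\mu\pm1/(8\sqrt H)$. All labels lie in $[\frac18,\frac78]$.

A leaf moves to $\bot$ with probability $\mu$, and to $\top$ otherwise. An internal node $s$ moves to its first child with probability $q_s=\frac12\pm\epsilon$, and to its second child otherwise. Here $\epsilon=1/(16\sqrt n)$, and the signs are independent and uniform.

Given the data, draw $q'$ from the posterior, independently of $q$. Let $N'$ be the counts for $q'$ with the same levels. Appendix A.4 proves the following bound.

**Lemma 4.6.** *If $n\ge m^2H^4$, then $\mathbb P(N_o\ne N_o')\ge c\,\epsilon H(\sqrt m+m/\sqrt H)$.*

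Any estimator has the same expected distance to the targets for $q$ and for $q'$. By the triangle inequality, its Bayes risk is at least $(H/8)m^{-1/p}\,\mathbb P(N_o\ne N'_o)$. This proves the theorem. ∎

## 5 Conclusions

The statistical cost of the quantile fixed point depends on how its levels are placed. Midpoints allow no uniform rate, even with regular reward densities. With independent or suitably jittered levels, the same plug-in procedure attains the sample complexity of value estimation for all models with bounded rewards.

These results concern the fixed point defined by the drawn levels. They do not improve the known rates for estimating $\eta^\pi$ itself. We do not know the smallest jitter width for which Theorem 3.4 holds. The tree in Theorem 3.6 has exponentially many states in $H$, and the exact rate for few states and few atoms remains open.

## Appendix A. Omitted Proofs of Section 4

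### A.1 Proof of Lemma 4.3

Generate the empirical transition at time $t$ by drawing an action $A_t\sim\pi(\cdot\mid S_t)$ and an independent uniform index $K_t\in[n]$, and reading $X_{K_t}^{(S_t,A_t)}$. Let $\mathcal E_t$ be the event that $K_0,\dots,K_{t-1}$ are distinct. Adding the past indices to the conditioning in (8) does not change the conditional expectation. We may therefore multiply (8) by $\mathbf 1_{\mathcal E_t}$ and integrate.

Since $K_t$ is independent of the past, (6) gives
$$\widehat{\mathbb E}[D_{t+1};\mathcal E_t]\le\widehat{\mathbb E}[D_{t+1};\mathcal E_{t+1}]+b\,t\gamma^t/n.$$

Now condition on distinct values of $K_0,\dots,K_{t-1}$. The columns $(X_k^{(s,a)})_{s,a}$, $k\in[n]$, are independent, and the walk has read $t$ different columns. Hence $(\tau,h_t,I_t)$ has its law under the true walk and is independent of the other $n-t$ columns. For $f=f_{t,l}$, write
$$(\widehat Q_{S_t}-Q_{S_t})f=\frac1n\sum_{k=1}^n\xi_k,\qquad\xi_k=\sum_a\pi(a\mid S_t)\big\{f(X_k^{(S_t,a)})-Q_{S_t,a}f\big\}.$$
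The $t$ used columns contribute at most $t/n$ in absolute value. Given $(\tau,h_t,I_t)$, the other $\xi_k$ are independent and centered. Each has variance $\sum_a\pi(a\mid S_t)^2\operatorname{Var}_{Q_{S_t,a}}(f)\le\operatorname{Var}_{Q_{S_t}}(f)$. Since $f=0$ for $t\ge T$, the Cauchy–Schwarz inequality and (6) give
$$\widehat{\mathbb E}\big[|(\widehat Q_{S_t}-Q_{S_t})f|;\mathcal E_t\big]\le\sqrt{\gamma^t\,\mathbb E\operatorname{Var}_{Q_{S_t}}(f)/n}+t\gamma^t/n.$$

Iterate the resulting recursion for $\widehat{\mathbb E}[D_t;\mathcal E_t]$. The remainder after $t$ steps is at most $b(w\gamma)^t$, which tends to zero. ∎

### A.2 Proof of Lemma 4.4

Put $\phi_t=\phi_{S_t}(\theta^{\mathcal P_t};Y_t)$ and $Z_t=F_{S_t}(\theta^{\mathcal P_{t+1}};Y_t)$. For $t<\sigma$ we have $\phi_{t+1}=f_t(R_t,S_{t+1})$ and $Z_t=Q_{S_t}f_t$. Telescoping gives
$$\sum_t\mathbb E\operatorname{Var}_{Q_{S_t}}(f_t)=\mathbb E\sum_{t<\sigma}(\phi_{t+1}^2-Z_t^2)\le1+\mathbb E\sum_{t<\sigma}(\phi_t^2-Z_t^2).\tag{11}$$

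Fix $(h_t,I_t)$ with $t<\sigma$. Let $b_t$ be the number of coordinates at state $S_t$ that $\mathcal P_t$ pins, and let
$$\kappa_t=\mathbb P(\zeta<T,\ v_\zeta=v_t\mid h_t,I_t).$$
We claim that
$$\mathbb E_\tau(\phi_t^2-Z_t^2)\le\frac{2b_t+1}{m}+4\kappa_t.\tag{12}$$

Write $v=v_t$ and $y=Y_t$. If $v$ is the only unpinned coordinate at $S_t$, then $b_t=m-1$ and (12) is trivial. Otherwise let $v'$ be another one. We couple two pointer systems.

- The system $\vartheta$ has pinning $\mathcal P_t$ and independent pointers at all other coordinates.
- The system $\vartheta'$ has pinning $\mathcal P_{t+1}$, a fresh pointer at $v'$, and the pointers of $\vartheta$ elsewhere.

Below, $(R_v,w_v)$ and $(R_{v'},w_{v'})$ denote the pointers of $\vartheta$. They are independent of $\vartheta'$.

Expand $\phi_t^2$ as a sum over ordered pairs of labels. At most $(2b_t+1)m$ pairs are diagonal or contain a pinned label. The remaining pairs contribute equally, by symmetry. Theorem 3.2 therefore gives
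$$\mathbb E_\tau\phi_t^2\le\frac{2b_t+1}m+\mathbb P\big(R_u+\gamma\vartheta(w_u)\le y\text{ for both }u=v,v'\big).$$
By the definition of $F_{S_t}$, it also gives
$$\mathbb E_\tau Z_t^2=\mathbb P\big(R_u+\gamma\vartheta'(w_u)\le y\text{ for both }u=v,v'\big).$$

We compare the two conditions for $u=v$. Follow the lineage $u_0=v$, $u_{j+1}=w_{u_j}$, with thresholds $y_0=y$, $y_{j+1}=(y_j-R_{u_j})/\gamma$. Stop at the first $j\ge1$ for which $u_j$ is pinned by $\mathcal P_t$ or lies in $\{v,v'\}$. Until then, the two systems obey the same equations at $u_1,u_2,\dots$.

If the lineage never stops, or stops at a coordinate pinned by $\mathcal P_t$, then $\vartheta(u_1)=\vartheta'(u_1)$. If it stops in $\{v,v'\}$, the two conditions read $\vartheta(u_j)\le y_j$ and $\vartheta'(u_j)\le y_j$. These agree unless $y_j\in[0,H)$.

A lineage that stops uses each pointer only once. It therefore has the same probability as the corresponding continuation of the walk. Stopping at $v$ with $y_j\in[0,H)$ has probability $\kappa_t$. Stopping at $v'$ with $y_j\in[0,H)$ has the same probability, because the last label is uniform. So the two conditions for $u=v$ differ with probability at most $2\kappa_t$. The same bound holds for $u=v'$ by symmetry, and (12) follows.

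It remains to sum (12). The events that define the $\kappa_t$ are disjoint for different $t<\sigma$, so $\mathbb E\sum_{t<\sigma}\kappa_t\le1$. On $\{t\le\sigma\}$, the ratio $b_t/m$ is the probability that $\zeta=t$ given $h_t$, so $\mathbb E\sum_{t<\sigma}b_t/m\le1$. Finally, $\mathbb E\sigma\le\mathbb ET=H$. The right side of (11) is thus at most $1+2+H/m+4$. ∎

### A.3 Proof of Lemma 4.5

Almost every point of the circle lies in exactly $L$ of the $m$ arcs. Hence $\#\{i:\tau_{s,i}\le u\}$ has mean $mu$. An indicator in this count is random only if its arc contains $0$ or $u$ in its interior, which holds for at most $2L$ labels. By Hoeffding's inequality, a deviation larger than $z$ has probability at most $2e^{-z^2/L}$. A union bound over $u\in\{1/m,\dots,1\}$ and monotonicity give
$$\mathbb P\big(d_s>(1+z)/m\big)\le2me^{-z^2/L}.$$
Integrating proves the bound on $\mathbb Ed_s$ in Section 2.4. It also follows that $\mathcal G=\{\max_sd_s\le(1+\sqrt{L\ell})/m\}$ has probability at least $1-1/n$.

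On $\mathcal G$, apply (2) to the unpinned coordinates. This gives
$$|\phi_s(\theta^{\mathcal P};y)-F_s(\theta^{\mathcal P};y)|\le d_s+k/m\le\beta/k.$$
Let $\varepsilon_s(y)=|\phi_s(\theta^{\mathcal P};y)-F^\pi_s(y)|$. By (1),
$$|F_s(\theta^{\mathcal P};y)-F_s^\pi(y)|\le\int\varepsilon_{s'}\big((y-r)/\gamma\big)\,Q_s(dr,ds').$$
Both distances in the lemma are therefore at most $\beta/k$ plus this integral. Iterate $k$ times and use $\varepsilon_s(y)\le\mathbf 1\{y\in[0,H)\}$. The argument holds for every model, and in particular for $\widehat Q$. ∎

### A.4 Proof of Lemma 4.6

The pairs $(q_s,q'_s)$ are independent across nodes and independent of the levels. Each coordinate is uniform on $\{\frac12\pm\epsilon\}$. Let $p_\pm$ be the two likelihoods of the data at $s$. By (9),
$$\mathbb P(q_s\ne q_s')=\int\frac{p_+p_-}{p_++p_-}\ge\frac{1-\mathrm{TV}}2\ge\frac14.$$

Put $\Delta_s=N_s-N'_s$ and $\delta_s=\mathbb E|\Delta_s|$. Both vanish at leaves. Consider an internal node $s$, with children denoted $1$ and $2$. The variables $\Delta_1,\Delta_2$ are independent and centered. By (10), $|\Delta_s|$ is conditionally binomial with mean $|M_s|$, where
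$$M_s=q_s'\Delta_1+(1-q'_s)\Delta_2+(q_s-q_s')(N_1-N_2).$$
Thus $\delta_s\le\frac12(\delta_1+\delta_2)+2\epsilon m$. It follows that every node satisfies
$$\mathbb P(\Delta_s\ne0)\le\delta_s\le\bar\delta:=\epsilon mH\le\frac1{16H}.$$

*Sibling counts differ.* By induction, $\mathbb EN_s=m\mu_s$. Hence $\mathbb E|N_1-N_2|\ge m/(4\sqrt H)$.

For a second bound, let $\widetilde N_1$ be computed like $N_1$, but with fresh levels at node $1$. Then $\mathbb E|N_1-\widetilde N_1|\le2\,\mathbb E|N_1-N_2|$. The difference $N_1-\widetilde N_1$ is a sum of a random number $J\le m$ of independent signs, with $\mathbb EJ=2m\,\mathbb E[Z_1(1-Z_1)]$. Khintchine's inequality gives
$$\mathbb E|N_1-\widetilde N_1|\ge c\,\mathbb E\sqrt J\ge c\,\mathbb EJ/\sqrt m.$$
If node $1$ is a leaf, then $Z_1=\mu_1\in[\frac18,\frac78]$. If it has children $a,b$, then $Z_1(1-Z_1)\ge q_1(1-q_1)(N_a/m)(1-N_b/m)$, and the factors are independent. In both cases $\mathbb E[Z_1(1-Z_1)]\ge c$. Altogether,
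$$\mathbb E|N_1-N_2|\ge c(\sqrt m+m/\sqrt H).$$

*First moment.* Where $(\Delta_1,\Delta_2)\ne(0,0)$, apply Jensen's inequality over $(q_s,q'_s)$. Elsewhere, use $\mathbb E|q_s-q'_s|\ge\epsilon/2$. This gives
$$\delta_s\ge\tfrac12\mathbb E|\Delta_1+\Delta_2|+\tfrac\epsilon2\big(\mathbb E|N_1-N_2|-2m\bar\delta\big).$$
Independence gives $\mathbb E|\Delta_1+\Delta_2|\ge(1-\bar\delta)(\delta_1+\delta_2)$. Also $2m\bar\delta\le m/(8\sqrt H)\le\frac12\mathbb E|N_1-N_2|$. Therefore
$$\delta_s\ge\tfrac12(1-\bar\delta)(\delta_1+\delta_2)+g,\qquad g=c\,\epsilon(\sqrt m+m/\sqrt H).$$

Let $a_j=2^{-j}\sum\delta_s$, where the sum is over nodes of depth $j$. By Kolmogorov's maximal inequality, a uniform descent from the root meets a leaf before depth $d$ with probability at most $16d/(64H)\le1/8$. Hence $a_j\ge(1-\bar\delta)a_{j+1}+\frac78g$ for $j<d$. Since $(1-\bar\delta)^d\ge\frac12$ and $d\ge H/4$,
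$$a_0\ge cgH,\qquad a_j\le2a_0\quad\text{for all }j.$$

*Second moment.* We have $\mathbb E\Delta_s^2\le\delta_s+\mathbb EM_s^2$. Using $(x+y)^2\le\frac54x^2+5y^2$ and $\mathbb E(q'_s)^2=\mathbb E(1-q'_s)^2=\frac14+\epsilon^2$, we obtain
$$\mathbb EM_s^2\le\tfrac13(\mathbb E\Delta_1^2+\mathbb E\Delta_2^2)+20\epsilon^2m^2.$$
Summing over the tree gives
$$\mathbb E\Delta_o^2\le\sum_{j\ge0}(2/3)^j(a_j+20\epsilon^2m^2)\le6a_0+60\epsilon^2m^2\le Ca_0.$$
The last step uses $\epsilon m\le1$ and $a_0\ge c\,\epsilon m$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\Delta_o\ne0)\ge a_0^2/\mathbb E\Delta_o^2\ge c\,a_0\ge c\,\epsilon H(\sqrt m+m/\sqrt H).\qquad∎$$

### A.5 Proposition 3.1(a) with Reward Densities

Keep the transitions from Section 4.3. Give $\bot$ the reward density proportional to $e^{-20r}$ on $[0,1]$, give $\top$ its reflection about $\frac12$, and give every other state uniform rewards.

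Let $\theta_1,\dots,\theta_m$ be the atoms at $\bot$, and put $M=\frac1m\sum_ie^{10\theta_i}$. The target quantile function is at least $\theta_i$ on $[\tau_i,\tau_i+\frac1{2m})$. Since $\mathbb Ee^{10R}\le2$, Jensen's inequality gives
$$M\le2\,\mathbb Ee^{10R}\cdot\frac1m\sum_ie^{10\gamma\theta_i}\le4M^\gamma.$$
Thus $M\le4^H$. For $m\le e^H$, this yields $\max_i\theta_i\le(H\log4+\log m)/10\le H/4$. The reflected argument shows that every atom at $\top$ is at least $3H/4$.

One Bellman step moves a value $x\in[0,H]$ by $|r+\gamma x-x|\le1$, and absorption takes at most $2d\le H/8$ steps. Every atom is therefore either at most $3H/8$ or at least $5H/8$. Call these atoms low and high, respectively. Equation (10) and the separation $H/4$ remain valid, so the proof in Section 4.3 applies unchanged. ∎
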